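# Cardinality constrained cut problems in arbitrary classes of graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The problem MinCutCard asks for a minimum weight $s$–$t$ cut with at most $p$ edges. Bentz, Costa, Derhy and Roupin proved it strongly NP-hard in general graphs. We show that any graph with a large clique minor carries this hardness. Given an $n$-vertex graph $G$ and a model of $K_\tau$ in $G$, instances of Clique with about $(\tau/\log n)^{1/3}$ vertices can be encoded on $G$ by choosing only the terminals, polynomially bounded weights and $p$. Thus MinCutCard is strongly NP-hard in every class in which a graph with a model of $K_\tau$ can be constructed in time polynomial in $\tau$.

Conversely, we solve the problem in time $2^{(h\log n)^{O(1)}}$ times a polynomial in the input size, where $h$ is the order of a largest clique minor. Assume that, for some $\varepsilon>0$, Clique on $u$ vertices needs circuits of size $2^{u^\varepsilon}$ for all large $u$. The two results then determine, among all classes of graphs, those where MinCutCard is solvable in quasi-polynomial time and those where it is solvable in time $2^{n^{o(1)}}$. No closure property of the class is required.

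*Key words:* Minimum cut, Cardinality constraint, Multicriteria optimization, Hadwiger number, NP-hardness

## 1 Introduction

In [3], Bentz, Costa, Derhy and Roupin consider the problem MinCutCard. The input is a graph $G=(V,E)$ with positive integer edge weights, two vertices $s,t$ and an integer $p$. The goal is a minimum weight set of at most $p$ edges separating $s$ from $t$. Answering a question of Bruglieri et al. [4], they prove that the problem is strongly NP-hard, and they ask for its complexity in particular graphs.

MinCutCard is a special case of the multicriteria cut problem, which is strongly NP-complete with two criteria [14]. It is fixed-parameter tractable in $p$ [10], and approximation of the related budgeted cut problem is studied in [6]. As for particular graphs, duality gives pseudo-polynomial algorithms for budgeted cuts in planar graphs with one source and one sink [15]. The planar case with several sources and sinks is raised in [18]. Dynamic programming applies when the treewidth is small [11].

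The reduction of [3] builds its own graph, so it says nothing about a prescribed topology such as a grid or a hypercube. For many weighted problems, unwanted edges can be neutralized by giving them negligible weight. This fails here, because every edge counts in the cardinality constraint. We therefore ask on which graphs the hardness theorem holds.

We answer in terms of the *Hadwiger number* $h(G)$, the largest $\tau$ such that $G$ has a *model of $K_\tau$*. Such a model is a family of $\tau$ disjoint, connected, pairwise adjacent vertex sets, called *branch sets*. The form of the answer follows [5] and [13], where treewidth plays the corresponding role for inference and for constraint satisfaction.

In Section 2, we prove a hardness theorem that applies to each individual graph with a given large clique model.

In Section 3, we prove the converse: an algorithm whose running time has an exponent polynomial in $h(G)$ and $\log n$ together. This uniform dependence on $h(G)$ lets us treat classes that exclude no fixed minor.

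In Section 4, we combine the two results into a conditional classification of all classes of graphs.

Graphs are simple and undirected unless stated otherwise, and $n=|V|$. Logarithms have base 2. We write $\delta(X)$ for the set of edges with exactly one end in $X$. The *trace* of $X$ on $S$ is $X\cap S$.

## 2 NP-hardness of MinCutCard in graphs with a large clique minor

We start from a form of the unbalanced cut problem of [8], which we call SizeCut. An instance consists of a set $U$ of $u$ elements, an integer $0\le k\le u$, and nonnegative integers $a_v$ and $a_{vv'}$ indexed by the elements and the unordered pairs of $U$. One minimizes
$$\psi(X)=\sum_{v\notin X}a_v+\sum_{v\in X,\ v'\notin X}a_{vv'}$$
over the sets $X\subseteq U$ with $|X|\le k$. Let $\mathrm{opt}$ be the minimum and $A$ the sum of all the coefficients.

**Theorem 1** *Let $G=(V,E)$ be any graph, given with a model of $K_\tau$, and let $L=|E|+1$. Consider an instance of SizeCut with $\tau\ge 50(u+1)^3\log n$. In polynomial time one can choose $s$, $t$, $p$ and weights in $\{1,\dots,L(A+1)\}$ so that the optimal value $\mathrm{OPT}$ of MinCutCard on $G$ satisfies*
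$$L\cdot\mathrm{opt}\le \mathrm{OPT}<L(\mathrm{opt}+1).$$

**PROOF.** Extend the branch sets until they partition their component of $G$. Put $q=u+1$. We first find $q$ branch sets on which the cardinality of a cut behaves like a counter.

For every branch set $S$ we have $1\le|\delta(S)|\le n^2$. Divide this range into at most $5q\log n$ intervals of ratio $1+1/(2q)$. Some interval contains the values of at least $10q^2$ branch sets. If $D$ is the least of these values, they all lie in $[D,\,D+D/(2q)]$.

Select $q$ of these sets successively, each time taking one with the fewest edges to those already selected. At most $2qD$ edges leave the selected sets, and at least $9q^2$ candidates remain. So the total number of edges between the $q$ selected sets is at most $q\cdot 2qD/(9q^2)<D/4$.

Name the selected sets $S_s$ and $S_v$ ($v\in U$). Let $S_t$ be the union of the other branch sets, which is connected. Choose $s\in S_s$ and $t\in S_t$. For $X\subseteq U$, let $C_X=\delta(S_s\cup\bigcup_{v\in X}S_v)$. Then
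$$(|X|+1)D-D/2<|C_X|\le(|X|+1)D+D/2 .$$
With $p=\lfloor (k+1)D+D/2\rfloor$, we have $|C_X|\le p$ if and only if $|X|\le k$.

Give weight $L(A+1)$ to the edges inside $S_s$, inside $S_t$ and inside each $S_v$, and call them heavy. Give weight 1 to all other edges. Then add $La_v$ to the weight of one edge between $S_s$ and $S_v$, and add $La_{vv'}$ to the weight of one edge between $S_v$ and $S_{v'}$. The weight of $C_X$ is $L\psi(X)+|C_X|$.

The cut $C_\emptyset$ is feasible and weighs less than one heavy edge. So an optimal cut $C$ has no heavy edge. The vertices reachable from $s$ in $G-C$ then form a set $S_s\cup\bigcup_{v\in X}S_v$, and $C\supseteq C_X$. Hence $\mathrm{OPT}$ is the minimum of $L\psi(X)+|C_X|$ over $|X|\le k$. Since $|C_X|<L$, the result follows. □

Call a class *rich* if some algorithm, given $\tau$, constructs a graph of the class and a model of $K_\tau$ in it, in time polynomial in $\tau$.

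**Corollary 2** *MinCutCard is strongly NP-hard in every rich class.*

**PROOF.** Let $(H,k)$ be an instance of Clique with $u$ vertices. Let $a_v$ be the degree of $v$, and let $a_{vv'}$ be 1 on the edges of $H$ and 0 elsewhere. Then $\psi(X)=2|E(H)|-2|E(H[X])|$. Thus $H$ has a $k$-clique if and only if $\mathrm{opt}\le 2|E(H)|-k(k-1)$. In a rich class $n\le\tau^{O(1)}$, so Theorem 1 applies with $\tau=O(u^4)$. All the weights are polynomially bounded. □

The following classes are rich.

- Complete graphs. This already implies the theorem of [3].
- Cubic graphs: replace each vertex of a complete graph by a cycle.
- Full $\tau\times\tau\times2$ grids: the $i$th branch set is row $i$ of one layer together with column $i$ of the other.
- Hypercubes, since the hypercube of dimension $2\lceil\log\tau\rceil+1$ contains this grid.
- Any family of bounded degree expanders in which a member with at least $m$ vertices can be built in time polynomial in $m$.

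The last example follows from a theorem of Alon, Seymour and Thomas [2], which we also use later. In polynomial time one finds either a model of $K_\tau$, or at most $\tau^{3/2}\sqrt n$ vertices whose removal leaves components of order at most $2n/3$.

Theorem 1 also preserves gaps. The Small-Set Expansion Hypothesis [16] asserts that for every $\eta>0$ there is $\mu>0$ for which the following is NP-hard. Given a $\Delta$-regular graph on $u$ vertices, with $z=\mu u$, distinguish between:

- (i) some set $Y$ of size $z$ has $|\delta(Y)|\le\eta\Delta z$;
- (ii) every set $Y$ of size $z$ has $|\delta(Y)|\ge(1-\eta)\Delta z$.

**Corollary 3** *Under the Small-Set Expansion Hypothesis, in every rich class MinCutCard is NP-hard to approximate within any constant.*

**PROOF.** Fix an integer $K$ and let $\eta=1/(4K)$. We may assume $z\ge2$. Take $a_v=\Delta$, take $a_{vv'}=K$ on the edges and 0 elsewhere, and let $k=u-z$. With $Y=U\setminus X$, we minimize $\Delta|Y|+K|\delta(Y)|$ over $|Y|\ge z$. In case (i), $\mathrm{opt}\le2\Delta z$.

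In case (ii), a set with $|Y|\ge Kz$ costs at least $K\Delta z$. If $z\le|Y|<Kz$, a random $z$-subset of $Y$ contains a given edge inside $Y$ with probability at least $z/(2K|Y|)$, and it spans at most $\eta\Delta z/2$ edges. So $Y$ spans at most $\Delta|Y|/4$ edges, and $|\delta(Y)|\ge\Delta z/2$. Hence $\mathrm{opt}\ge K\Delta z/2$, and Theorem 1 gives a gap of at least $K/6$. □

## 3 Multicriteria cuts in graphs without a large clique minor

**Theorem 4** *Let $G$ be a graph or a digraph whose underlying graph has Hadwiger number $h$. Let $w_0,\dots,w_R$ be nonnegative integer edge weights, with $R\ge1$, and let $N=n+2\sum_{j\ge1}w_j(E)$. Given bounds on $w_1,\dots,w_R$, one can find an $s$–$t$ cut that respects them and minimizes $w_0$, or report that none exists. The algorithm is deterministic, and its time is $2^{(hR\log N)^{O(1)}}$ times a polynomial in the input size. The implied constants are absolute.*

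MinCutCard is the case $R=1$, $w_1\equiv1$.

The algorithm recurses on a balanced separator. The separator may be large, but we compute a short list containing the trace of the solution on it. Section 3.1 shows that certain families of sets have few traces on well chosen paths. Section 3.2 produces such families, and Section 3.3 constructs the separator.

### 3.1 Coherent families on a surface

Let $\mathcal T$ be a simplicial triangulation, with $\nu$ triangles, of a connected closed surface of Euler genus $g$. Partition its vertices into $I$ and $O$, where $O\ne\emptyset$ and $\mathcal T[O]$ has at most $\kappa$ components. Put $b=g+\kappa$. Sums of sets are taken modulo 2.

A family $\Phi$ of vertex sets is *coherent* if, for all $X,Y\in\Phi$, every component of $\mathcal T[X\setminus Y]$ meets $O$.

**Proposition 5** *Let $\Phi$ be coherent. In time polynomial in $\nu$ and $|\Phi|$, one can give each vertex of $I$ a parent among its neighbours so that the following holds. From every $v\in I$, following parents leads to $O$, and $\Phi$ has at most $2^{O(b^4\log^3\nu)}$ traces on the set $Q_v$ of vertices of $I$ visited.*

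An edge is *inner* if it has an end in $I$. Let $\mathcal D$ be the subgraph of the dual whose nodes are the triangles meeting $I$ and whose edges are the inner edges. A node is a *border node* if it has a vertex in $O$, and a *port* if it has two.

For $X\in\Phi$, let $\Gamma(X)$ be the set of inner edges in $\delta(X)$. In $\mathcal D$, it is a disjoint union of cycles, called *loops*, and of paths between ports, called *chords*. Both are called *curves* of $X$. We use two facts.

**(F1)** *The sets $\delta(K)$ with $K\subseteq I$ form a subspace of codimension at most $b$ in the cycle space of $\mathcal D$.*

By Euler's formula, the sets $\delta(K)$ with $K$ arbitrary have codimension $g$ in the cycle space of the whole dual. If $\delta(K)$ has only inner edges, each component of $\mathcal T[O]$ is inside $K$ or outside it. At most $\kappa$ further linear conditions then give $K\subseteq I$, up to complementation.

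**(F2)** *If $X,Y\in\Phi$, $K\subseteq I$ and $\delta(K)\subseteq\Gamma(X)\cup\Gamma(Y)$, then $X\cap K=Y\cap K$.*

Otherwise a path inside $X\setminus Y$ or inside $Y\setminus X$ leads from $K$ to $O$. It uses an edge of $\delta(K)$ that is in neither $\delta(X)$ nor $\delta(Y)$.

**Lemma 6** *(a) The members of $\Phi$ have $O(2^b\nu^2)$ distinct curves in total.*

*(b) For $X,Y\in\Phi$, at most $2b+2$ chords of $Y$ meet both of two given distinct chords of $X$.*

**PROOF.** (a) For a curve of $X$, record a first edge $xy$ with its direction in $\mathcal D$, the end $x$ that belongs to $X$, and either its last node or the fact that it is a loop. There are $O(\nu^2)$ records. Two curves with the same record differ by an element of the cycle space. By (F1), the sets $\delta(K)$ with $K\subseteq I\setminus\{x\}$ have codimension at most $b+1$. So it suffices to show that a curve $\gamma$ of $X$ and a curve $\gamma'$ of $Y$ coincide if they have the same record and $\gamma+\gamma'=\delta(K)$ for such a $K$.

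Follow both curves. We maintain that the current common edge $xy$ satisfies $x\in X\cap Y$, $y\notin X\cup Y$ and $x,y\notin K$. Suppose that they enter the triangle $xyz$. If one ends there, so does the other. If they leave by the same side, then $z\notin K$ and $X,Y$ agree on $z$, so the property persists. If they leave by different sides, then $z\in K$ and $X,Y$ disagree on $z$, contrary to (F2).

(b) Suppose that $j$ chords of $Y$ meet the chords $\gamma$ and $\gamma'$ of $X$. In each, take a subpath from $\gamma$ to $\gamma'$ that is internally disjoint from both, and call it a *rung*. The union $\Theta$ of $\gamma$, $\gamma'$ and the rungs has cycle rank $j-1$. By (F1), the sets $K\subseteq I$ with $\delta(K)\subseteq E(\Theta)$ form a space of dimension at least $j-1-b$. Hence at least $j-1-b$ components $K$ of $\mathcal T-E(\Theta)$ lie in $I$.

For each of them, $\delta(K)$ is a nonempty even subgraph of $\Theta$, so it contains two whole rungs. Moreover $X$ and $Y$ agree on $K$, by (F2). Every rung has an edge outside $\Gamma(X)$, since it joins distinct chords of $X$, and $X,Y$ disagree at one end of this edge. So a rung lies in $\delta(K)$ for at most one such $K$. Thus $2(j-1-b)\le j$. □

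**Lemma 7** *For every $v\in I$, one can find in time polynomial in $\nu$ and $|\Phi|$ a path $P_v$ in $\mathcal T[I]$, from $v$ to a neighbour of $O$, on which $\Phi$ has at most $2^{O(b^3\log^2\nu)}$ traces.*

**PROOF.** Let $\mathcal D_0$ be the component of $\mathcal D$ containing the triangles at $v$. It contains a border node. Put
$$q=6g+6,\qquad \eta=(q-1)(2b+2),\qquad \theta=\eta+\kappa q=O(b^2).$$
We construct paths $\Lambda_i$ in $\mathcal D_0$ ending at border nodes, prefixes $U_i$ of these paths, and node sets $J_i\supseteq\Lambda_i$. With $U_{-1}=\emptyset$, they satisfy:

- $\mathcal D_0-J_i$ is connected or empty;
- for every $Y\in\Phi$, at most $\eta$ chords of $Y$ meet $\Lambda_i$, avoid $U_{i-1}$ and are not contained in $J_i$.

Initially $J_0$ is all of $\mathcal D_0$, and $\Lambda_0$ is any path from a triangle at $v$ to a border node.

Let $U_i$ be the shortest prefix of $\Lambda_i$ that contains a border node, or that meets $\theta$ chords avoiding $U_{i-1}$ of a single $X\in\Phi$. The chords of a member are disjoint, so no member has more than $\theta$ chords meeting $U_i$ and avoiding $U_{i-1}$. If $U_i$ contains a border node, we stop.

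Otherwise at least $\kappa q$ of these chords of $X$ lie in $J_i$. Among them, $q$ have an end port touching the same component $O_1$ of $\mathcal T[O]$. Follow each from that port until just before it first meets $U_i$. This gives $q$ disjoint nonempty paths, the *arms*. A *bridge* is a component of $\mathcal D_0$ after the deletion of $U_i$ and the arms.

A bridge is adjacent to at most $2g+2$ arms. Indeed, $\mathcal D$ and $\mathcal T[O]$ are drawn disjointly on the surface, and each of the $q$ ports can be joined to $O_1$ inside its triangle. A bridge adjacent to $2g+3$ arms would give, with $U_i$ and $O_1$, a $K_{3,2g+3}$ minor of an embedded graph. Euler's formula forbids this.

The *zone* of an arm is its union with the adjacent bridges. The set $\mathcal D_0-J_i$ is empty or lies in one bridge, so at least $4g+4$ zones are contained in $J_i$. Each node is in at most $2g+2$ zones. Hence some zone has at most $|J_i|/2$ nodes. Take it as $J_{i+1}$, and take its arm, directed towards the port, as $\Lambda_{i+1}$.

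The complement of $J_{i+1}$ consists of $U_i$, the other arms and bridges attached to these, so it is connected. A chord that meets $\Lambda_{i+1}$, avoids $U_i$ and leaves $J_{i+1}$ must meet another arm. By Lemma 6(b), each $Y$ has at most $\eta$ such chords. Both properties are therefore maintained.

We stop after at most $1+\log\nu$ steps. The union $U$ of the $U_i$ is connected, and it meets at most $\theta(1+\log\nu)$ chords of any member of $\Phi$. Let $Q$ be the set of vertices of $I$ in the triangles of $U$. It is connected through sides of these triangles, and it contains $v$ and a neighbour of $O$. Choose $P_v$ in $Q$.

It remains to count the traces on $Q$. Let $X\in\Phi$. By (F1), we can select at most $b$ loops of $X$ so that the other loops sum to $\delta(K)$ for some $K\subseteq I$. By (F2), all members of $\Phi$ agree on $K$. So $X+K$ equals $X$ at every vertex on which the members are not unanimous.

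The inner edges of $\delta(X+K)$ are those of the chords and of the selected loops. Consequently $X\cap Q$ is determined by the chords meeting $U$, the selected loops, and whether $v\in X+K$. By Lemma 6(a), these data take $O(b^3\log^2\nu)$ bits. □

For a set $A$ of triangles, let $\partial A$ be the set of edges lying in exactly one triangle of $A$. The next lemma is a version of the fundamental cycle separator of [12] in which the paths need not form a tree.

**Lemma 8** *For every $C\subseteq I$, one can find in polynomial time at most $2b+3$ paths $P_v$ whose deletion from $\mathcal T[I]$ leaves at most $|C|/2$ vertices of $C$ in each component.*

**PROOF.** Choose a root in each component of $\mathcal T[O]$. For $v\in I$, extend $P_v$ through $O$ to a path $\bar P_v$ ending at a root. For $v\in O$, let $\bar P_v$ be a path in $\mathcal T[O]$ from $v$ to a root. For an edge $e=uv$, put $z_e=\bar P_u+e+\bar P_v$.

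Consider the edge sets whose odd degree vertices are all roots. Modulo the sets $\partial A$, they form a space of dimension at most $b$. Choose at most $b$ *basic* edges whose sets $z_e$ give a basis for the span of the classes of all the $z_e$. For every $e$, adding the appropriate combination of basic sets to $z_e$ gives a set $\partial A_e$. Assign each vertex of $C$ to an incident triangle. After complementing $A_e$ if necessary, at most $|C|/2$ vertices are assigned to $A_e$.

Let $\Delta$ be a triangle with sides $e,e',e''$. Then $z_e+z_{e'}+z_{e''}=\partial\{\Delta\}$, so the three added combinations cancel. Hence $\{\Delta\}+A_e+A_{e'}+A_{e''}$ has empty boundary, and it is either empty or the set of all triangles. The sum of these sets over all $\Delta$ is the set of all triangles, since each $A_e$ occurs twice. So the second case occurs for some $\Delta$.

Delete the paths $P_v$ where $v\in I$ is a corner of this $\Delta$ or an end of a basic edge. A remaining component has no vertex on $\Delta$, $\partial A_e$, $\partial A_{e'}$ or $\partial A_{e''}$. All its incident triangles therefore lie in a single one of $A_e,A_{e'},A_{e''}$. □

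**PROOF of Proposition 5.** Declare the vertices of $O$ attached. While unattached vertices remain, take a component $C$ of the graph they induce and apply Lemma 8 to it. Treat the resulting paths one at a time, each extended by one edge into $O$. Every unattached vertex of $C$ on the current path takes the next vertex of the path as its parent, and becomes attached. This creates no cycle.

The components left in $C$ have order at most $|C|/2$. The parent of a vertex attached at this step is in $O$, or is attached at this step, or was attached when a set containing $C$ was treated. Thus $Q_v$ is covered by $(2b+3)(1+\log\nu)$ paths of Lemma 7. □

### 3.2 Elimination of conflicting candidates

A *cut function* on an undirected graph $G$ has the form
$$X\mapsto\sum_{v\in X}a_v+\sum_{u\in X,\ v\notin X}a_{uv}.$$
The coefficients are integers. The $a_v$ have arbitrary signs. The $a_{uv}$ are indexed by ordered pairs, are nonnegative, and vanish unless $uv\in E$.

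We consider a vector $f=(f_0,\dots,f_R)$ of cut functions. We assume that $N\ge n$ bounds the sum of the absolute values of the coefficients of each $f_j$ with $j\ge1$. Number the vertices $v_1,\dots,v_n$. Replacing $f_0(X)$ by $2^nf_0(X)+\sum_{v_i\in X}2^{i-1}$, we make $f_0$ injective once and for all.

A set $X^*$ is *efficient* if no other set $X$ has $f(X)\le f(X^*)$ in every coordinate. There are at most $(2N+1)^R$ efficient sets. They can be extracted from any family containing them all by discarding dominated members.

Fix the trace of $X$ outside a set $W$. Up to an additive constant, this leaves an instance on $G[W]$, with the same $N$, that depends only on the trace on the neighbours of $W$. If the fixed trace is that of an efficient set $X^*$, then $X^*\cap W$ is efficient in this instance. The efficient sets of a disconnected instance are obtained from those of its components by adding one component at a time, with $N^{O(R)}$ operations.

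To prove Theorem 4, it suffices to fix $s\in X$ and $t\notin X$ and to compute all efficient sets.

**Proposition 9** *Let $W_1,W_2,\dots$ be at most $N^{O(1)}$ disjoint, pairwise nonadjacent vertex sets. Let $V_i$ contain $W_i$ and its neighbours, and let $\mathcal L_i$ be a family of at most $2^\ell$ subsets of $V_i$, where $\ell\ge1$. With $2^{(\ell R\log N)^{O(1)}}$ operations one can list tuples $(\Phi_i)_i$, with $\Phi_i\subseteq\mathcal L_i$, such that:*

*(a) in every tuple, for $X,Y\in\Phi_i$, no component of $G[X\setminus Y]$ is contained in $W_i$;*

*(b) if $X^*$ is efficient and $X^*\cap V_i\in\mathcal L_i$ for all $i$, then some tuple has $X^*\cap V_i\in\Phi_i$ for all $i$.*

The proof combines a pigeonhole argument on signed sums, as in [9], with the halving of the number of shattered sets used in [1].

**PROOF.** A *conflict* of index $i$ consists of $X,Y\in\mathcal L_i$ and a component $K\subseteq W_i$ of $G[X\setminus Y]$. There are at most $n4^\ell$ conflicts. For each of them,
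$$f(X\setminus K)+f(Y\cup K)\le f(X)+f(Y).$$
Indeed, no edge joins $K$ to the rest of $X\setminus Y$. The edges between $K$ and $Y\setminus X$ contribute only to the right-hand side, and all other terms contribute equally to both sides.

Let $\xi=f(X\setminus K)-f(X)$. The conflict has two *sides*: the set $X$ with vector $\xi$, and the set $Y$ with vector $-\xi$. A set of sides is *admissible* if their indices are distinct and no nonempty subset has vector sum $\le0$.

For $X^*$ as in (b), call a side of index $i$ *true* if its set is $X^*\cap V_i$. Switching the corresponding $K$ in $X^*$ changes $f$ by at most the vector of that side. Changes with distinct indices add up. Since $X^*$ is efficient, true sides with distinct indices form an admissible set.

Let $M$ be a set of sides. A set of conflicts is *$M$-free* if its indices are distinct and unused by $M$, and every choice of one side from each conflict forms, together with $M$, an admissible set.

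Such a set has at most $k_0=R\log(2N^2+1)$ members. To see this, note that it has at most $n$ members, so the subset sums of its vectors $\xi$ have coordinates $1,\dots,R$ in $[-N^2,N^2]$. With more than $k_0$ members, two subset sums would agree in these coordinates. Their difference, or its negative, would be a nonempty sum of side vectors that is $\le0$.

Let $\varphi(M)$ be the number of $M$-free sets. It is positive exactly when $M$ is admissible, and $\varphi(\emptyset)\le(n4^\ell+1)^{k_0}$. If $\sigma,\sigma'$ are the sides of a conflict whose index is unused by $M$, then
$$\varphi(M\cup\{\sigma\})+\varphi(M\cup\{\sigma'\})\le\varphi(M).$$
Indeed, every set counted on the left is $M$-free, and a set counted twice remains $M$-free when this conflict is added to it.

We produce one tuple for each admissible $M$ with $|M|\le\log\varphi(\emptyset)$. For an index used by $M$, keep only the set of the corresponding side. For every conflict with another index, choose a side $\sigma$ with $\varphi(M\cup\{\sigma\})\le\varphi(M)/2$ and discard its set. This gives (a). Exhaustive enumeration computes everything within the stated bound.

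For (b), start with $M=\emptyset$. While there is a true side of unused index whose addition at least halves $\varphi$, add it. The set $M$ stays admissible, so we stop after at most $\log\varphi(\emptyset)$ steps. The tuple of this $M$ discards no set $X^*\cap V_i$. □

### 3.3 Construction of the separator

A graph is *$c$-almost embeddable* if, after the deletion of at most $c$ *apex* vertices, it is the union of a graph $G_0$ and at most $c$ disjoint *vortices*, as follows. The graph $G_0$ is embedded in a surface of Euler genus at most $c$. Each vortex has its own closed disc. These discs are disjoint, and $G_0$ meets each of them only in boundary vertices $x_1,\dots,x_k$, listed in cyclic order. The vortex meets $G_0$ exactly in these vertices, and it has a path decomposition $\beta_1,\dots,\beta_k$ of width at most $c$ with $x_j\in\beta_j$.

We use the structure theorem of Robertson and Seymour [17], with the bounds and the algorithm of [7].

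**Theorem 10 (Gorsky, Seweryn and Wiederrecht)** *Given $G$ and $h\ge4$, one can find in time $2^{h^{O(1)}}n^{O(1)}$ either a $K_{h+1}$ minor, or a construction of $G$ by clique-sums from $c$-almost embeddable graphs, together with their almost-embeddings, where $c=h^{O(1)}$.*

**PROOF of Theorem 4.** We describe a branching procedure. Every branch outputs vertex sets, and every efficient set $X^*$ is output by some branch, called correct. The procedure calls itself on induced subgraphs with at most $n/2$ vertices. Instances of constant order are solved directly.

*The surface.* Apply Theorem 10 with $h=4,5,\dots$ until it gives a decomposition. Take a summand $G^+$, with vertex set $B$, such that each component of $G-B$ has at most $n/2$ vertices. The neighbours of such a component form a clique of $G^+$. Branch on the trace of $X^*$ on the apex vertices, and delete them from $G$, $G^+$ and $B$. We keep the original value of $n$.

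In each vortex disc, draw a wheel with a new hub and a rim through $x_1,\dots,x_k$, placing two new vertices between consecutive $x_j$. Add vertices and edges to obtain a simplicial triangulation $\mathcal T$ with $\nu=O(n+c)$ triangles and Euler genus $g\le c$.

Set $\beta(x)=\beta_j$ if $x$ is $x_j$ or one of the two rim vertices following it. Set $\beta(x)=\{x\}$ for the other vertices of $G_0$, and $\beta(x)=\emptyset$ otherwise. Write $\beta(S)=\bigcup_{x\in S}\beta(x)$.

For $v\in B$, the set $T_v=\{x:v\in\beta(x)\}$ is nonempty and connected. If $uv$ is an edge of $G^+$, then $T_u\cup T_v$ is connected. Paths through components of $G-B$ can be shortcut in $G^+$. Therefore, for every connected set $C$ of $G$ meeting $B$, the set $T_C=\bigcup_{v\in C\cap B}T_v$ is connected. If $C$ avoids $\beta(S)$, then $T_C$ avoids $S$.

A *list* for $S\subseteq V(\mathcal T)$ is a family of subsets of $\beta(S)$ that contains $X^*\cap\beta(S)$ in the correct branch. Lists restrict to subsets and multiply under unions. Call $S$ *balanced* if all components of $G-\beta(S)$ have at most $n/2$ vertices. Once we have a list for a balanced set, we finish by recursion on these components for each member of the list.

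*The invariant.* We maintain a spanning forest $F$ of $\mathcal T$ that contains the spokes of the wheels, and a list of size at most $2^d$ for every path of $F$. Initially the only edges of $F$ are the spokes, and $d=2c+2$. Let $m$ be the number of trees. A round either finishes, or halves $m$ while increasing $d$ by an additive term.

*Division into parts.* Let $F^\circ$ be the spanning subgraph of the dual formed by the edges outside $F$. It is connected, because a dual cut contains a primal cycle. It is subcubic, with cycle rank $m+g-1$.

For some $r=c^{O(1)}$, we partition the triangles into *parts* with two properties:

- each part has a spanning tree in $F^\circ$ containing all but at most $r$ of the edges of $F^\circ$ incident with the part;
- either there is only one part, or $m\ge4c$ and at most $m/8$ edges of $F^\circ$ join distinct parts.

If $m<4c$, one part suffices. Otherwise, repeatedly delete the leaves of $F^\circ$, and then suppress its nodes of degree 2. This gives a cubic multigraph with at most $3m$ nodes and no $K_{g+7}$ minor. Apply the separator theorem of [2] recursively until all components have at most $r'$ nodes. This uses $O(c^{3/2}m/\sqrt{r'})$ separator nodes, which is at most $m/24$ for a suitable $r'=O(c^3)$. For each edge at a separator node, cut one edge of the corresponding path of $F^\circ$. The resulting components are the parts. Each is incident with at most $3r'$ cut edges and has cycle rank at most $2r'$.

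For a set $A$ of triangles, let $S_A$ be the vertex set of $\partial A$. Let $\mathrm{int}(A)$ be the set of vertices all of whose triangles are in $A$. The set $S_A$ separates $\mathrm{int}(A)$ from the other vertices.

Suppose that $\partial A$ has $j$ edges outside $F$. Decompose $\partial A$ into cycles and delete these edges. We see that $S_A$ is the union of $j$ paths of $F$, each containing an end of one of the deleted edges. In particular, we have a list of size at most $2^{jd}$ for $S_A$.

Let $W_A$ be the union of the components $C$ of $G-\beta(S_A)$ that meet $B$ and satisfy $T_C\subseteq\mathrm{int}(A)$. Call $A$ *heavy* if one of these components has more than $n/2$ vertices.

*First case: some part is heavy.* Root its spanning tree, and let $A_x$ be the set of triangles in the subtree of $x$. Each $\partial A_x$ has at most $r+1$ edges outside $F$. Choose $x$ such that $A_x$ is heavy and $A_y$ is not heavy for any child $y$ of $x$. Let $S$ be the union of $S_{A_x}$, the at most three sets $S_{A_y}$, and the corners of $x$.

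Then $S$ is balanced. Otherwise $G-\beta(S)$ has a component $C$ with more than $n/2$ vertices, and $C$ meets $B$. Since $A_x$ is heavy, $T_C\subseteq\mathrm{int}(A_x)$. Since $T_C$ is connected and avoids $S$, it lies in $\mathrm{int}(A_y)$ for some child $y$. This makes $A_y$ heavy, a contradiction. We have a list of size $2^{O(rd)}$ for $S$, and we finish.

If there is only one part and it is not heavy, the empty set is balanced, and we also finish.

*Second case: there are several parts and none is heavy.* Interiors of distinct parts are disjoint and nonadjacent in $\mathcal T$. By the connectivity of the sets $T_C$, the sets $W_A$ are disjoint and pairwise nonadjacent in $G$.

For each part $A$ and each member of the list for $S_A$, compute recursively the efficient sets of the instance on $G[W_A]$. This gives a family $\mathcal L_A$ of at most $2^{rd}(2N+1)^R$ subsets of $W_A\cup\beta(S_A)$. In the correct branch it contains the trace of $X^*$. Branch over the tuples $(\Phi_A)_A$ of Proposition 9, abandoning those with an empty family.

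Let $I_A$ be $\mathrm{int}(A)$ without the vertices of the wheels, and let $O_A$ be its complement in $V(\mathcal T)$. This complement is nonempty. Each component of $\mathcal T[O_A]$ contains a wheel or meets $S_A$, so there are at most $c+r$ components.

The traces of $\Phi_A$ on $V(G_0)$ are coherent for this partition. Indeed, let $X,Y\in\Phi_A$ and $v\in I_A\cap(X\setminus Y)$. By Proposition 9(a), a path of $G[X\setminus Y]$ leads from $v$ to $\beta(S_A)$, which is disjoint from $I_A$. Shortcut it to a path of $G^+$. Every edge of $G^+$ at a vertex of $I_A$ belongs to $G_0$. So this path stays in $G_0$ until it reaches $O_A$.

Apply Proposition 5 to each part, with $b\le2c+r$. Keep the trees of $F$ that contain a wheel, or an end of an edge of $F^\circ$ joining distinct parts. There are at most $c+m/4\le m/2$ of them, and they cover every $S_A$. Each remaining vertex lies in exactly one $I_A$, and we join it to its parent there. Following parents leads to a kept tree, at the latest on leaving $I_A$.

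We obtain a spanning forest with at most $m/2$ trees. Each of its paths is covered by one path of the old forest and two sets $Q_v$. The traces of $\Phi_A$ form a list for $Q_v\subseteq I_A$. Hence $d$ increases by $O(b^4\log^3\nu)$.

*Running time.* There are $O(\log\nu)$ rounds, so $d\le(h\log N)^{O(1)}$ throughout. The bounds on the lists hold in all branches, since they use only coherence. Each round multiplies the number of branches by at most $2^{(hR\log N)^{O(1)}}$, and it makes at most that many recursive calls per branch. Induced subgraphs have Hadwiger number at most $h$, and the numbers keep polynomial length. Thus
$$\mathrm{Time}(n)\le2^{(hR\log N)^{O(1)}}\bigl(\mathrm{Time}(n/2)+\mathrm{poly}\bigr),$$
where poly is a polynomial in the input size. The recursion has depth $O(\log n)$, which proves the theorem. □

## 4 Complexity results for arbitrary classes of graphs

An arbitrary class need not be constructible, or even decidable. As in [5], we therefore use a nonuniform assumption.

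**(H)** There is $\varepsilon>0$ such that, for all sufficiently large $u$, Clique on $u$-vertex graphs has no Boolean circuit of size $2^{u^\varepsilon}$.

The running times below omit a factor polynomial in the input size.

**Theorem 11** *Let $\mathcal C$ be any class of graphs, and assume (H).*

*(a) MinCutCard can be solved on $\mathcal C$ in time $2^{(\log n)^{O(1)}}$ if and only if $h(G)\le(\log n)^{O(1)}$ on $\mathcal C$.*

*(b) MinCutCard can be solved on $\mathcal C$ in time $2^{n^{o(1)}}$ if and only if $h(G)\le n^{o(1)}$ on $\mathcal C$.*

*The two "if" statements do not need (H).*

**PROOF.** The "if" statements follow from Theorem 4.

Conversely, suppose that an algorithm solves MinCutCard on $\mathcal C$ in time $T(n)$. Fix $G\in\mathcal C$ and a model of $K_{h(G)}$ in it, and let
$$u=\left\lfloor\bigl(h(G)/(50\log n)\bigr)^{1/3}\right\rfloor-1 .$$
Hard-wire $G$ and this model into the reduction of Theorem 1 and Corollary 2. We obtain a circuit of size $(nT(n))^{O(1)}$ for Clique on $u$ vertices. When $u$ is large, (H) gives $u^\varepsilon=O(\log n+\log T(n))$. Consequently
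$$h(G)=O\bigl((\log n+\log T(n))^{3/\varepsilon}\log n\bigr)$$
on $\mathcal C$, which proves both "only if" statements. □

## 5 Conclusion

The hardness theorem of [3] holds in every class in which polynomially large clique models can be constructed, although no edge of the given graphs can be neutralized. Theorem 4 shows that large clique minors are also necessary: if MinCutCard were NP-hard in a class with $h(G)\le n^{o(1)}$, every problem in NP could be solved in time $2^{n^{o(1)}}$.

The same theorem bears on the three hardness results for simple cuts in [3]. They use, respectively, large clique minors, large numbers and many criteria. When $h$, $\log N$ and $R$ are all polylogarithmic in $n$, the problem is solvable in quasi-polynomial time.

Our lower and upper bounds agree only up to a polynomial in the exponent. It remains to find a parameter that gives the exponent more precisely, and to describe the arbitrary classes in which MinCutCard is polynomial.
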